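\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{algo}{Algorithm}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{\LARGE The Least Favourable Pedigree:\\ Testing for Single-Population Ancestry\\ under Unknown Genealogy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A threshold on admixture proportions is commonly read as a statement about ancestors, with $0.75$ standing for three of four grandparents. Because markers are linked, the genome deviates from these proportions by an amount that does not vanish as markers are added and that depends on the unknown pedigree. We determine how large this deviation can be.

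Our main result states that a single ancestor is the extreme case. If any set of ancestors in a loop-free pedigree has expected contribution $2^{-g}$ to a gamete, then the pattern of inherited material is dominated, in the supermodular order, by that of one ancestor $g$ meioses away. In particular, a single ancestor maximizes the expectation of every convex function of the inherited fraction, and the probability of leaving no DNA in any given region. A Poisson covering extends the bound to non-integer $g$. For pedigrees with arbitrary inbreeding, we prove the corresponding bounds for covariances and for exponential lower-tail rates, and both are attained for integer $g$.

These inequalities give a test of predominant ancestry that holds its level for every marker map and every number of markers, without knowledge of the pedigree. For the thresholds $3/4,7/8,15/16,\dots$, the largest variance over all pedigrees with unrelated parents is attained by one of two explicit pedigrees, which yields an asymptotically exact calibration. For the threshold $3/4$, the pedigree with three grandparents from one population is never the least favourable one.
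\end{abstract}

\section{Introduction}

Genetic data are often used to answer questions about a person's ancestors. In the Admixture Model, each allele originates independently from one of $K$ populations, with probabilities $q=(q_1,\dots,q_K)$. Within this model, \citet{dette2026} recently developed a bootstrap test for \emph{predominant single-population ancestry}, meaning that
\begin{equation*}
    d_\infty=\max_{k=1,\dots,K}q_k
\end{equation*}
exceeds a threshold $\varepsilon_\infty>1/2$. They motivate the thresholds $3/4$ and $7/8$ by three grandparents and seven great-grandparents from one population, intend their approach to place no restriction on the genealogy, and leave linked markers as an open problem.

The genealogical reading changes the statistical problem. A grandparent contributes a quarter of the genome only on average, since chromosomes are inherited in a few long segments. Dense markers reveal the realized contribution, so a test calibrated for independent markers mistakes Mendelian sampling for evidence (Proposition~\ref{prop:failure}). A valid test must be calibrated against all pedigrees in the null hypothesis. These have unbounded depth, and the ancestors from other populations may be placed anywhere in them. We therefore need to know which pedigree makes inheritance most variable.

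Let $Z_m$ indicate that a gamete inherits marker $m$ from a given set of ancestors, and suppose that $\E Z_m=\delta=2^{-g}$. For a single ancestor $g$ meioses away, $Z$ is the coordinatewise product $W^1\cdots W^g$ of independent meioses. Theorem~\ref{th:main} shows that in every loop-free pedigree
\begin{equation}\label{eq:intro}
    \E\varphi(Z)\le \E\varphi(W^1\cdots W^g)\qquad\text{for every supermodular }\varphi .
\end{equation}
Thus one great-grandparent is at least as likely to be absent from a genomic region as any two great-great-grandparents on one parental side, or any other set of ancestors on one side with the same expected contribution. The proof is an induction over the pedigree, which requires us to define an ancestor at a non-integer distance $g$. Theorem~\ref{th:loops} treats pedigrees with loops.

Several lines of work study the variability of inheritance, and they answer different questions. For a \emph{specified} relationship, one can compute the probability of sharing no DNA \citep{donnelly1983}, the variance of the shared fraction \citep{hillweir2011} and, for lineal relatives, its distribution \citep{stefanov2000}. For \emph{random} pedigrees generated by a population model, there are results on admixture fractions and local ancestry \citep{verdu2011,gravel2012,dousson2026} and on ancestors who leave no genetic trace \citep{gravelsteel2015}. The Linkage Model of \citet{falush2003} replaces the pedigree by a Markov chain, which can be inaccurate for recent admixture \citep{liang2014}. None of these approaches gives a bound that is uniform over pedigrees.

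The closest uniform results come from probability theory. Since $Z$ is a function of a random walk on a hypercube \citep{donnelly1983}, the spectral-gap inequalities of \citet{leon2004} and \citet{mossel2006} bound its exponential moments and avoidance probabilities in terms of a two-state chain. For $\delta=1/2$, the latter already give \eqref{eq:intro} for the probability of inheriting nothing, or everything, in a region. For other values of $\delta$ these bounds are not attained, and on long chromosomes they overstate the variance by a factor of order $\log(1/\delta)$ as $\delta\to0$. No argument for general functions on the hypercube can give \eqref{eq:intro}, because small Hamming balls are more noise stable than subcubes \citep{odonnell2014}. To our knowledge, \eqref{eq:intro} and Theorem~\ref{th:loops} are new.

Section~\ref{sec:model} defines the model. Section~\ref{sec:test} states the hypotheses, describes the test and contains the theoretical results. Section~\ref{sec:eval} evaluates the critical values for a genome of human size, and Section~\ref{sec:disc} discusses what remains open.

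\section{The Pedigree Admixture Model}\label{sec:model}

We consider $M$ markers, numbered along the chromosomes, and $K\ge2$ populations. The allele distribution $p_{km}$ of population $k$ at marker $m$ is known. For markers $i,j$ that are $t$ Morgans apart we put $\rho_{ij}=e^{-2t}$, and $\rho_{ij}=0$ if they lie on different chromosomes. Then $\rho_{ij}=\rho_{im}\rho_{mj}$ for $i\le m\le j$. We write
\begin{equation*}
    r_{ij}=\frac{1+\rho_{ij}}2,\qquad \gamma_{ij}=-\log_2 r_{ij}\in[0,1].
\end{equation*}
Recombination follows Haldane's model. That is, a \emph{meiosis} is a Markov chain $W=(W_1,\dots,W_M)$ on $\{0,1\}$ with $\Pro(W_m=1)=1/2$ and $\Pro(W_j=W_i\mid W_1,\dots,W_i)=r_{ij}$ for $i<j$. Products and maxima of vectors are taken coordinatewise.

\begin{definition}[Pedigree Admixture Model]
A \emph{pedigree} is a finite list of gametes. At marker $m$, gamete $v$ carries an ancestry $A^v_m\in\{1,\dots,K\}$ and an allele $X^v_m$. There are two kinds of gametes.
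\begin{itemize}
    \item A \emph{founder gamete} has an admixture vector $q^v$. The pairs $(A^v_m,X^v_m)$ are independent over $m$, with $\Pro(A^v_m=k,X^v_m=x)=q^v_k\,p_{km}(x)$.
    \item Every other gamete $v$ is produced by an individual who was formed from two earlier gametes $v_0,v_1$. It has a meiosis $W^v$ and copies ancestry and allele at marker $m$ from $v_0$ if $W^v_m=0$ and from $v_1$ if $W^v_m=1$. We put $q^v=(q^{v_0}+q^{v_1})/2$.
\end{itemize}
All meioses and founder gametes are independent. The individual under investigation is formed from two gametes $v^1,v^2$, and we observe the unordered pairs $\{X^{v^1}_m,X^{v^2}_m\}$. Its \emph{genealogical admixture} is $q=(q^{v^1}+q^{v^2})/2$.
\end{definition}

By induction, $A^v_m$ has law $q^v$. If the founders are non-admixed, that is if their vectors $q^v$ are unit vectors, then $q_k$ is the proportion of the family tree that belongs to population $k$. If $v^1,v^2$ are founder gametes with the same vector $q$, we recover the Admixture Model.

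We say that the \emph{parents are unrelated} if no gamete can be reached from both $v^1$ and $v^2$ by steps $v\to v_0$ or $v\to v_1$. The two gametes are then independent. The pedigree of a gamete $v$ is \emph{loop-free} if no gamete is reached from $v$ along two different paths. The pedigree of the individual is loop-free if this holds for $v^1$ and $v^2$ and the parents are unrelated.

\section{Testing Single-Population Ancestry}\label{sec:test}

Section~\ref{sec:hyp} formulates the hypotheses and shows why they need a new calibration. Section~\ref{sec:algo} describes the test. In Section~\ref{sec:theory} we prove the extremal inequalities and deduce level and power.

\subsection{The Hypothesis Test}\label{sec:hyp}

For a threshold $\varepsilon_\infty\in(1/2,1)$ and the genealogical admixture $q$, we test
\begin{equation}\label{eq:hyp}
    H_0: d_\infty\le\varepsilon_\infty\quad\text{vs.}\quad H_1: d_\infty>\varepsilon_\infty ,
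\end{equation}
and we write $\delta_\infty=1-\varepsilon_\infty$. The pedigree and the admixture vectors of its founders are nuisance parameters. They cannot be ignored.

\begin{proposition}\label{prop:failure}
Let $K=2$ and $\varepsilon_\infty=3/4$, and let three grandparents belong to population $1$ and one to population $2$. Let the markers be biallelic and equally spaced on a genome of length $L$, with allele frequencies in $(0,1)$ that differ between the populations and do not depend on $m$. Then the bootstrap test of \citet[Algorithm~1]{dette2026} satisfies
$\liminf_{M\to\infty}\Pro(\text{reject})\ge(1-e^{-L})/2$.
\end{proposition}

\begin{proof}
Their maximum likelihood estimator of $q_2$ is an unbiased affine function of the allele count, projected onto the parameter space. Under their bootstrap law this function has variance $O(1/M)$, and the largest admixture component is at most $3/4$. So the critical value is at most $3/4+o_\Pro(1)$. Under the pedigree, the same function converges in probability to $V=(2L)^{-1}\int W(t)\,dt$, where $W$ is the one relevant meiosis. Hence the limit inferior is at least $\Pro(V<1/4)$. The law of $V$ is symmetric about $1/4$, and it is continuous given that a crossover occurs, which has probability $1-e^{-L}$.
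\end{proof}

This does not contradict the theorem of \citet{dette2026}, which concerns independent markers. It shows that their guarantee does not carry over to statements about ancestors.

\subsection{The Algorithm}\label{sec:algo}

The bootstrap data are generated from the following process. Put $\Lambda_{ij}=\log(1+\rho_{ij})$, where $\rho_{ij}=0$ if $i=0$ or $j=M+1$, and
\begin{equation*}
    \mu_{ab}=\Lambda_{ab}-\Lambda_{a-1,b}-\Lambda_{a,b+1}+\Lambda_{a-1,b+1},\qquad 1\le a\le b\le M.
\end{equation*}
We have $\mu_{ab}\ge0$, because $(1+\rho)(1+\rho yz)-(1+\rho y)(1+\rho z)=\rho(1-y)(1-z)$. Telescoping gives
\begin{equation}\label{eq:mass}
    \sum_{a\le i,\ b\ge j}\mu_{ab}=\Lambda_{ij},\qquad i\le j.
\end{equation}

\begin{definition}[Fractional ancestor]\label{def:R}
Let $\delta=2^{-g}$ with real $g\ge0$. Independently for all $a\le b$, draw a Poisson number of copies of the interval $[a,b]$ with mean $g\mu_{ab}$. Set $R^\delta_m=1$ if no interval covers $m$, and $R^\delta_m=0$ otherwise. We also put $R^0=0$.
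\end{definition}

This is a random cutout set in the sense of \citet{mandelbrot1972} and \citet{fitzsimmons1985}. The intensity is chosen so that $R^\delta$ has the law of $W^1\cdots W^g$ for integer $g$; see Lemma~\ref{lem:R}.

To define the test statistics, choose for each $k$ real scores $s_{km}(x)$ whose means $c_{klm}=\sum_x s_{km}(x)p_{lm}(x)$ satisfy $c_{kkm}=0$ and $\sum_m c_{klm}=1$ for $l\ne k$. Such scores exist whenever the $K$ vectors of allele frequencies are affinely independent. Then
\begin{equation*}
    S_k=\frac12\sum_{m=1}^M\big(s_{km}(X^{v^1}_m)+s_{km}(X^{v^2}_m)\big)
\end{equation*}
is an unbiased estimator of $1-q_k$ that needs no phasing. Choose also weights $w_m\ge0$ with sum $1$, put $D_{klm}=\sum_{j\le m}(c_{klj}-w_j)$, and let
\begin{equation}\label{eq:tau}
    \tau^2=\max_k\bigg\{\sum_m\max_l\Var_{p_{lm}}(s_{km})+\Big(\sum_{l\ne k}\Big(\sum_m D_{klm}^2\Big)^{1/2}\Big)^2\bigg\}.
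\end{equation}
Scores and weights must not depend on the individual's genotypes. Finally,
\begin{equation*}
    Q_\alpha(V)=\sup_{y\in\mathbb R}\big\{y-\alpha^{-1}\E(y-V)_+\big\}
\end{equation*}
is the mean of the lowest $\alpha$-fraction of the distribution of $V$ \citep{rockafellar2000}.

\begin{algo}[Least Favourable Pedigree Bootstrap Test]\label{alg}\
\begin{itemize}
    \item[1.] Calculate $S_1,\dots,S_K$ and $\tau$. Fix $\alpha_1,\alpha_2>0$ with $\alpha_1+(K-1)\alpha_2=\alpha$. Carry out Steps 2 and 3 for $(\alpha',\delta)=(\alpha_1,\delta_\infty)$ and for $(\alpha',\delta)=(\alpha_2,1/2)$.
    \item[2.] For $u\in[0,\delta]$, generate independent vectors $R^{\delta+u}$ and $\tilde R^{\delta-u}$ as in Definition~\ref{def:R}, and form the bootstrap statistic
    \begin{equation*}
        V^*(\delta,u)=\frac12\sum_m w_m\big(R^{\delta+u}_m+\tilde R^{\delta-u}_m\big).
    \end{equation*}
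    \item[3.] Calculate $\xi(\alpha',\delta)=\inf_{0\le u\le\delta}Q_{\alpha'}(V^*(\delta,u))$.
    \item[4.] Reject the null hypothesis in \eqref{eq:hyp} if, for some $k$,
    \begin{equation*}
        S_k<\min\big\{\xi(\alpha_1,\delta_\infty)-\tau/\sqrt{\alpha_1},\ \ \xi(\alpha_2,1/2)-\tau/\sqrt{\alpha_2}\big\}.
    \end{equation*}
\end{itemize}
\end{algo}

All that remains of the pedigree is the number $u$, which describes how the secondary ancestry is divided between the parents. The second critical value guards against naming a population that contributes at most one half. Our results refer to the exact value of $\xi$, which does not depend on the data and can be approximated once for each panel.

\begin{remark}[The size of $\tau$]
Suppose that the markers split into $n$ blocks of consecutive markers, of bounded size, each of which admits uniformly bounded scores of the above kind. Average these scores, and put weight $1/n$ on the first marker of each block. Then $D_{klm}$ vanishes at the end of every block and is $O(1/n)$ inside it, so $\tau^2=O(1/M)$.
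\end{remark}

\subsection{Theoretical Results}\label{sec:theory}

For $\varphi:\{0,1\}^M\to\mathbb R$, let $\Delta_i\varphi$ be the value at $z_i=1$ minus the value at $z_i=0$. The function is \emph{supermodular} if $\Delta_i\Delta_j\varphi\ge0$ for all $i\ne j$. Examples are $\prod_{m\in B}z_m$, $\prod_{m\in B}(1-z_m)$ and every convex function of $\sum_m w_mz_m$. We write $Z\preceq Y$ if $\E\varphi(Z)\le\E\varphi(Y)$ for all supermodular $\varphi$ \citep{muller2002}. Supermodularity is preserved by flipping all coordinates and by freezing some of them, which gives two rules.
\begin{itemize}
    \item[$(S1)$] $Z\preceq Y$ if and only if $1-Z\preceq1-Y$.
    \item[$(S2)$] $Z\preceq Y$ is preserved if, for each $m$, the same nondecreasing map of $\{0,1\}$ into itself is applied to $Z_m$ and $Y_m$. The maps may be random if they are independent of $Z$ and $Y$.
\end{itemize}

We begin with two auxiliary results. The first collects the properties of the fractional ancestor.

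\begin{lemma}\label{lem:R}
Let $\delta=2^{-g}>0$ and $R=R^\delta$.
\begin{itemize}
    \item[(a)] For $i_1<\dots<i_n$ we have $\E[R_{i_1}\cdots R_{i_n}]=\delta\prod_{l<n}r_{i_li_{l+1}}^g$. Hence $R^{1/2}$ is a meiosis, and the product of independent vectors $R^\delta$ and $R^\eta$ has the law of $R^{\delta\eta}$.
    \item[(b)] For $i<j$ we have $\Pro(R_j=1\mid R_1,\dots,R_i)\le r_{ij}^g$.
    \item[(c)] For $i<j$ we have $\Pro(R_j=1\mid R_1,\dots,R_i)\ge\delta(1-r_{ij})/r_{ij}$ on $\{R_i=0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) An interval that covers $h\ge1$ of the points covers exactly $h-1$ pairs of consecutive points. By \eqref{eq:mass}, the intervals covering at least one point have $\mu$-mass $n\log2-\sum_l\Lambda_{i_li_{l+1}}$, which gives the formula. The other statements follow because these moments determine a law on $\{0,1\}^M$.

(b) The event $R_j=1$ requires that there is no interval with $i<a\le j\le b$. This has probability $\exp\{-g(\log2-\Lambda_{ij})\}=r_{ij}^g$ and is independent of $R_1,\dots,R_i$.

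(c) Write $\rho=\rho_{ij}$ and $\kappa=(1-r_{ij})/r_{ij}=(1-\rho)/(1+\rho)$. Call an interval covering $i$ \emph{long} if it also covers $j$, and \emph{short} otherwise. The long and short intervals starting at $a\le i$ have masses $\mu_a^+$ and $\mu_a^-$, where
\begin{equation*}
    \mu_a^+=\int_{\rho_{a-1,i}}^{\rho_{ai}}\frac{\rho\,dy}{1+\rho y},\qquad
    \mu_a^++\mu_a^-=\int_{\rho_{a-1,i}}^{\rho_{ai}}\frac{dy}{1+y}.
\end{equation*}
The ratio of the integrands is at most $2\rho/(1+\rho)=1-\kappa$, so $\mu_a^-\ge\kappa(\mu_a^++\mu_a^-)$.

On $\{R_i=0\}$, let $J$ be the smallest starting point of an interval covering $i$. The values $R_1,\dots,R_i$ are determined by $J$ and by the intervals ending before $i$, and the latter are independent of $(J,R_j)$. It is therefore enough to condition on $J=a$. The event $\{J=a,R_j=1\}$ means that there is no interval of the kind in (b), no long interval, no short interval starting before $a$, and some short interval starting at $a$. Thus
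\begin{equation*}
    \Pro(R_j=1\mid J=a)=r_{ij}^g\,e^{-g\Lambda_{ij}}\,e^{g\sum_{a'<a}\mu_{a'}^+}\,
    \frac{1-e^{-g\mu_a^-}}{1-e^{-g(\mu_a^++\mu_a^-)}}.
\end{equation*}
The first two factors multiply to $\delta$, and the third is at least $1$. The last is at least $\kappa$ by concavity of $y\mapsto1-e^{-y}$.
\end{proof}

The second auxiliary result compares an arbitrary binary vector with a regenerative phenomenon in the sense of \citet{kingman1972}. Supermodular comparisons between two Markov chains appear in \citet{hupan2000}. Here neither vector has to be Markov.

\begin{lemma}\label{lem:compare}
Let $Y,Z$ be random vectors in $\{0,1\}^M$ with $\E Y_m=\E Z_m=\delta>0$ for all $m$. Suppose that there are numbers $\pi(i,j)$ such that
\begin{equation*}
    \E[Y_{i_1}\cdots Y_{i_n}]=\delta\prod_{l<n}\pi(i_l,i_{l+1})\qquad\text{for all }i_1<\dots<i_n,
\end{equation*}
and that $\Pro(Z_j=1\mid Z_1,\dots,Z_i)\le\pi(i,j)$ on $\{Z_i=1\}$ for all $i<j$. Then $Z\preceq Y$.
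\end{lemma}

\begin{proof}
Write $\varphi(z)=\sum_B\varphi_Bz^B$ with $z^B=\prod_{m\in B}z_m$. For $B=\{i_1<\dots<i_n\}$, telescoping gives
\begin{equation*}
    \E Y^B-\E Z^B=\sum_{l=1}^{n-1}\E\big[Z_{i_1}\cdots Z_{i_l}\big(\pi(i_l,i_{l+1})-Z_{i_{l+1}}\big)\big]\prod_{h=l+1}^{n-1}\pi(i_h,i_{h+1}).
\end{equation*}
Let $Y^{(j)}$ be independent of $Z$, with the law of $Y$ given $Y_j=1$. For $j=i_{l+1}$, the last product equals $\E\prod_{m\in B,\,m>j}Y^{(j)}_m$. Multiply by $\varphi_B$, sum over $B$, and collect the terms with $(i_l,i_{l+1})=(i,j)$. These come from the sets $B$ that contain $i$ and $j$ and no marker between them. We obtain
\begin{equation*}
    \E\varphi(Y)-\E\varphi(Z)=\sum_{i<j}\E\big[Z_i\,(\pi(i,j)-Z_j)\,\Delta_i\Delta_j\varphi(U^{ij})\big],
\end{equation*}
where $U^{ij}_m$ equals $Z_m$ for $m<i$, equals $0$ for $i\le m\le j$, and equals $Y^{(j)}_m$ for $m>j$. For supermodular $\varphi$ the last factor is nonnegative. Conditioning on $Z_1,\dots,Z_i$ and $Y^{(j)}$ shows that every summand is nonnegative.
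\end{proof}

We can now prove the main result. Fix a set $\mathcal K$ of populations and put
\begin{equation*}
    Z^v_m=\one\{A^v_m\in\mathcal K\},\qquad\delta_v=\E Z^v_m=\sum_{k\in\mathcal K}q^v_k .
\end{equation*}
The material inherited from any chosen set of ancestors has this form, since we may treat these ancestors as founders from a population of their own.

\begin{theorem}\label{th:main}
For every marker map and every gamete $v$ with a loop-free pedigree,
\begin{equation*}
    Z^v\preceq R^{\delta_v}.
\end{equation*}
If $\delta_v=2^{-g}$ for an integer $g$, equality in law holds for the pedigree in which a single non-admixed founder gamete, $g$ meioses away from $v$, carries all ancestry from $\mathcal K$.
\end{theorem}

\begin{proof}
The statement on equality follows from Lemma~\ref{lem:R}(a). For the inequality we prove two claims and then argue by induction.

\begin{claim}\label{claim:merge}
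Let $R,\tilde R$ be independent copies of $R^\delta$ with $\delta>0$, and let $B$ be a set of markers. The vector $Z$ that equals $R$ on $B$ and $\tilde R$ elsewhere satisfies $Z\preceq R^\delta$.
\end{claim}

\begin{proof}[Proof of Claim 1]\renewcommand{\qedsymbol}{\ensuremath{\triangle}}
Let $i<j$. Given $(R_m,\tilde R_m)_{m\le i}$, the probability of $Z_j=1$ is at most $r_{ij}^g$ by Lemma~\ref{lem:R}(b), whether or not $j\in B$. By Lemma~\ref{lem:R}(a), we can apply Lemma~\ref{lem:compare} with $\pi(i,j)=r_{ij}^g$.
\end{proof}

\begin{claim}\label{claim:or}
Let $c\in[0,1]$ and let $W$ be a meiosis independent of $R^c$. Then $W\vee R^c\preceq R^{(1+c)/2}$.
\end{claim}

\begin{proof}[Proof of Claim 2]\renewcommand{\qedsymbol}{\ensuremath{\triangle}}
For $c\in\{0,1\}$ the two sides have the same law. Let $0<c<1$ and $\eta=(1+c)/2$. Let $Y$ be the Markov chain with Bernoulli$(\eta)$ marginals that keeps its value from $m$ to $m+1$ with probability $\rho_{m,m+1}$ and is otherwise drawn afresh. For $i<j$,
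\begin{align*}
    \Pro(Y_j=0\mid Y_i=0)&=1-\eta+\eta\rho_{ij},\\
    \Pro(Y_j=1\mid Y_i=1)&=\eta+(1-\eta)\rho_{ij}.
\end{align*}
We show $W\vee R^c\preceq Y\preceq R^\eta$, applying Lemma~\ref{lem:compare} first to the zeros and then to the ones.

The vector $N=1-(W\vee R^c)=(1-W)(1-R^c)$ has mean $1-\eta$. On $\{N_i=1\}$ we have $W_i=R^c_i=0$, so Lemma~\ref{lem:R}(c) gives
\begin{equation*}
    \Pro\big(N_j=1\mid (W_m,R^c_m)_{m\le i}\big)\le r_{ij}\Big(1-c\,\frac{1-r_{ij}}{r_{ij}}\Big)=1-\eta+\eta\rho_{ij}.
\end{equation*}
The Markov chain $1-Y$ has moments of the product form in Lemma~\ref{lem:compare}, with $\pi(i,j)$ equal to this bound. Hence $N\preceq1-Y$, and $W\vee R^c\preceq Y$ by $(S1)$.

Next, $\eta=2^{-g}$ with $0<g<1$. The function $\rho\mapsto((1+\rho)/2)^g$ is concave and agrees with $\eta+(1-\eta)\rho$ at $\rho=0$ and $\rho=1$. Therefore $\eta+(1-\eta)\rho_{ij}\le r_{ij}^g$, and Lemma~\ref{lem:compare} yields $Y\preceq R^\eta$.
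\end{proof}

We turn to the induction, in which the case $\delta_v=0$ is trivial. For a founder gamete the coordinates of $Z^v$ are independent. Since $\delta_v=2^{-g}\le r_{ij}^g$, Lemma~\ref{lem:compare} applies.

For any other gamete, $Z^v=WZ^{v_1}+(1-W)Z^{v_0}$ with $W=W^v$. The three vectors on the right are independent because the pedigree is loop-free. Write $\delta_0,\delta_1$ for $\delta_{v_0},\delta_{v_1}$. As $1-W$ is also a meiosis, we may assume $\delta_0\le\delta_1$, and we put $c=\delta_0/\delta_1$. Let $R,\tilde R$ be copies of $R^{\delta_1}$ such that $W,R,\tilde R,R^c$ and $R^{(1+c)/2}$ are independent. Then $\tilde RR^c$ has the law of $R^{\delta_0}$, and
\begin{align*}
    Z^v&\preceq WR+(1-W)\tilde RR^c=\big(WR+(1-W)\tilde R\big)\,(W\vee R^c)\\
    &\preceq R\,(W\vee R^c)\\
    &\preceq R\,R^{(1+c)/2}.
\end{align*}
The first line uses the induction hypothesis and $(S2)$, once for each parental gamete. The second uses Claim~\ref{claim:merge} and $(S2)$, conditionally on $(W,R^c)$. The third uses Claim~\ref{claim:or} and $(S2)$. By Lemma~\ref{lem:R}(a), the last vector has the law of $R^{(\delta_0+\delta_1)/2}=R^{\delta_v}$.
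\end{proof}

\begin{remark}[The role of the recombination model]
Theorem~\ref{th:main} is not a consequence of positive dependence between markers alone. Suppose instead that the coordinates of each meiosis agree independently, with probability $r\in(1/2,1)$, with a hidden fair coin, as in the star model of \citet{mossel2006}. The loop-free pedigree
\begin{equation*}
    Z=W^1(1-W^2W^3)+(1-W^1)W^4W^5
\end{equation*}
has $\delta=1/2$. Given the hidden coins $(1,0,0,1,1)$, the $Z_m$ are independent with mean $r+r(1-r)(2r-1)>r$. So $\Pro(Z\equiv1)>r^M\ge\Pro(W^1\equiv1)$ for large $M$.

Sex-specific maps, on the other hand, cause no difficulty. If each meiosis has its own map, with distances at least those used to define $R^\delta$, then $W^v\preceq R^{1/2}$ by Lemma~\ref{lem:compare}. By $(S2)$, Claim~\ref{claim:or} remains true for $W^v$, and so does the inequality in Theorem~\ref{th:main}.
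\end{remark}

In a pedigree with loops, $Z^{v_0}$ and $Z^{v_1}$ are dependent and the above induction breaks down. The single ancestor nevertheless remains extremal in two respects.

\begin{theorem}\label{th:loops}
Let $v$ be a gamete in an arbitrary pedigree, with $\delta=\delta_v=2^{-g}\in(0,1)$.
\begin{itemize}
    \item[(a)] For all markers $i,j$,
    \begin{equation*}
        \E[Z^v_iZ^v_j]\le\E[R^\delta_iR^\delta_j]=\delta^{1+\gamma_{ij}}.
    \end{equation*}
    \item[(b)] Let the founders be non-admixed, and consider whole chromosomes of total length $L$, along which each meiosis switches at rate $1$. Let $T=\int Z^v(t)\,dt$. For $0<\theta\le\infty$, let $\lambda(\theta)\in(0,2)$ be the unique solution of
    \begin{equation}\label{eq:lambda}
        \frac1\lambda=\frac1{\theta\delta}+\int_0^\infty e^{\lambda t}\big\{(1+e^{-2t})^g-1\big\}\,dt.
    \end{equation}
    Then $\E e^{-\theta T}\le e^{-\lambda(\theta)L}$ for $\theta<\infty$, and $\Pro(T=0)\le e^{-\lambda(\infty)L}$. For a single ancestor, one chromosome and $\theta<\infty$, we have $L^{-1}\log\E e^{-\theta T}\to-\lambda(\theta)$ as $L\to\infty$.
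\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of part (a).} The case $i=j$ is an equality. Fix $i\ne j$, write $r=r_{ij}$ and $\gamma=\gamma_{ij}$, and put $\Psi(y,z)=\min\{yz^\gamma,zy^\gamma\}$ on $[0,1]^2$. This function is symmetric, is concave in each argument, and is at least $yz$. It equals $yz^\gamma$ for $y\le z$. We prove the stronger statement
\begin{equation*}
    \E[Z^u_iZ^v_j]\le\Psi(\delta_u,\delta_v)\qquad\text{for all gametes }u,v,
\end{equation*}
by induction on the position in the list of the later gamete. By symmetry, let this be $v$. If $v$ is a founder gamete, then $Z^u_i$ and $Z^v_j$ are independent, also for $u=v$, and the bound holds. Otherwise $W^v$ is independent of all earlier gametes. For $u\ne v$, concavity gives
\begin{equation*}
    \E[Z^u_iZ^v_j]\le\tfrac12\Psi(\delta_u,\delta_{v_0})+\tfrac12\Psi(\delta_u,\delta_{v_1})\le\Psi(\delta_u,\delta_v).
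\end{equation*}
For $u=v$, we may assume that the parental gametes have means $\delta_1>0$ and $c\delta_1$ with $c\le1$. Conditioning on $(W^v_i,W^v_j)$ and using Claim~\ref{claim:or}, we get
\begin{align*}
    \E[Z^v_iZ^v_j]&\le\delta_1^{1+\gamma}\Big\{\frac r2\big(1+c^{1+\gamma}\big)+(1-r)c\Big\}
    =\delta_1^{1+\gamma}\,\E\big[(W\vee R^c)_i(W\vee R^c)_j\big]\\
    &\le\delta_1^{1+\gamma}\Big(\frac{1+c}2\Big)^{1+\gamma}=\Psi(\delta_v,\delta_v).
\end{align*}

\noindent
\textbf{Proof of part (b).} On $(0,2)$ the left side of \eqref{eq:lambda} decreases from infinity and the right side increases to infinity, so $\lambda=\lambda(\theta)$ is well defined. Let $\theta<\infty$. Following \citet{donnelly1983}, we write $Z^v(t)=f(\mathbf W(t))$, where the vector $\mathbf W$ of all meioses is a stationary random walk on a hypercube and $f$ takes values in $\{0,1\}$. Let $-H$ be the generator. On $L^2$ of the uniform law, $H$ is self-adjoint, annihilates constants, and is at least $2$ on their orthogonal complement. With $f_0=f-\delta$, part (a) and \eqref{eq:lambda} give
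\begin{equation}\label{eq:Gamma}
    \Gamma:=\langle f_0,(H-\lambda)^{-1}f_0\rangle=\int_0^\infty e^{\lambda t}\langle f_0,e^{-tH}f_0\rangle\,dt\le\frac{\delta^2}\lambda-\frac\delta\theta .
\end{equation}
Decompose any function as $\psi=\bar\psi+\psi_0$, where $\bar\psi$ is its mean. Then $\delta\bar\psi=\langle f,\psi\rangle-\langle f_0,\psi_0\rangle$. The Cauchy--Schwarz inequality gives
\begin{equation*}
    \langle f,\psi\rangle^2\le\frac\delta\theta\,\langle\psi,\theta f\psi\rangle,\qquad
    \langle f_0,\psi_0\rangle^2\le\Gamma\,\langle\psi_0,(H-\lambda)\psi_0\rangle .
\end{equation*}
Applying it once more and using \eqref{eq:Gamma}, we find
\begin{equation*}
    \delta^2\bar\psi^2\le\frac{\delta^2}\lambda\big\{\langle\psi,\theta f\psi\rangle+\langle\psi_0,(H-\lambda)\psi_0\rangle\big\}.
\end{equation*}
This says that $H+\theta f\ge\lambda$. By the Feynman--Kac formula, a chromosome of length $\ell$ contributes the factor $\langle1,e^{-\ell(H+\theta f)}1\rangle\le e^{-\lambda\ell}$ to $\E e^{-\theta T}$. Chromosomes are independent, so the first bound follows. Letting $\theta\to\infty$ gives the second.

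For a single ancestor, $f$ is the indicator of one point of $\{0,1\}^g$ and \eqref{eq:Gamma} is an equality. The function $\psi=\delta/\lambda-(H-\lambda)^{-1}f_0$ satisfies $(H-\lambda)\psi=-f$ and $f\psi=f\langle f,\psi\rangle/\delta=f/\theta$. So $\psi$ is an eigenfunction of $H+\theta f$ with eigenvalue $\lambda$ and nonzero mean, which proves the limit.
\end{proof}

We return to the test. Let
\begin{equation*}
    V_k=\frac12\sum_m w_m\big(\one\{A^{v^1}_m\ne k\}+\one\{A^{v^2}_m\ne k\}\big)
\end{equation*}
be the realized fraction of the genome that does not come from population $k$. Define
\begin{equation*}
    \sigma^2(\delta)=\sum_{i,j}w_iw_j\big(\delta^{1+\gamma_{ij}}-\delta^2\big),\qquad
    \sigma_*^2(\delta)=\max\Big\{\frac{\sigma^2(2\delta)}4,\frac{\sigma^2(\delta)}2\Big\},
\end{equation*}
the latter for $\delta\le1/2$. Note that $\sigma^2(\delta)$ is the variance of $\sum_mw_mR^\delta_m$. For $\delta=2^{-n}$, the two terms in $\sigma_*^2(\delta)$ are the variances of $V_k$ under the following pedigrees, in which all other founders belong to population $k$.
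\begin{itemize}
    \item[$\mathcal P_1$:] One ancestor $n$ generations back belongs to another population.
    \item[$\mathcal P_2$:] On each parental side, one ancestor $n+1$ generations back belongs to another population.
\end{itemize}
The next two lemmas control the genealogical noise and the marker noise.

\begin{lemma}\label{lem:var}
Let $0<\delta\le1/2$. Then $\Var V^*(\delta,u)\le\sigma_*^2(\delta)$ for all $u\in[0,\delta]$. In any pedigree with $1-q_k\ge\delta$, the variable $V'=\delta V_k/(1-q_k)\le V_k$ has mean $\delta$ and variance at most $\sigma^2(\delta)$. If the parents are unrelated, its variance is at most $\sigma_*^2(\delta)$.
\end{lemma}

\begin{proof}
For $\gamma\in[0,1]$, all coefficients in
\begin{equation*}
    (\delta+u)^{1+\gamma}+(\delta-u)^{1+\gamma}=2\delta^{1+\gamma}\sum_{n\ge0}\binom{1+\gamma}{2n}\Big(\frac u\delta\Big)^{2n}
\end{equation*}
are nonnegative, while $(\delta+u)^2+(\delta-u)^2$ is affine in $u^2$. Hence $\Var V^*(\delta,u)=\{\sigma^2(\delta+u)+\sigma^2(\delta-u)\}/4$ is convex in $u^2$, and it is largest at $u=0$ or $u=\delta$.

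Put $c=\delta/(1-q_k)\le1$ and $\mathcal K=\{l:l\ne k\}$. By Theorem~\ref{th:loops}(a) and $c^2\le c^{1+\gamma}$, every gamete satisfies
\begin{equation}\label{eq:scaled}
    \Var\Big(c\sum_mw_mZ^v_m\Big)\le c^2\sigma^2(\delta_v)\le\sigma^2(c\delta_v).
\end{equation}
For unrelated parents, apply this to the independent gametes $v^1,v^2$ and use the first assertion, noting that $c\delta_{v^1}+c\delta_{v^2}=2\delta$. In general, add a gamete $v$ produced by the individual. Then $V'$ is the conditional expectation of $c\sum_mw_mZ^v_m$ given $Z^{v^1}$ and $Z^{v^2}$, so \eqref{eq:scaled} bounds its variance by $\sigma^2(\delta)$.
\end{proof}

\begin{lemma}\label{lem:noise}
In every pedigree, $\E(S_k-V_k)^2\le\tau^2$.
\end{lemma}

\begin{proof}
The difference is an average over two gametes, so by convexity it suffices to treat one. Dropping its label, we must bound the second moment of
\begin{equation*}
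    \sum_m\big(s_{km}(X_m)-c_{kA_mm}\big)+\sum_{l\ne k}\sum_m(c_{klm}-w_m)\one\{A_m=l\}.
\end{equation*}
Given $A$, the first sum has independent centred terms. It is thus orthogonal to the second sum and contributes at most the first term in \eqref{eq:tau}. Each inner sum in the second part has mean zero. By Minkowski's inequality, it remains to show that its variance is at most $\sum_mD_{klm}^2$.

Given all meioses, the indicators $\one\{A_m=l\}$ are independent with means $f(\mathbf W_m)$, for a function $f$ that does not depend on $m$. The Fourier--Walsh expansion of $f$ shows that their covariance for $i\ne j$ is $\sum_{n\ge1}F_n\rho_{ij}^n$, where $F_n\ge0$ and $\sum_nF_n=\Var f(\mathbf W_1)\le\Var\one\{A_1=l\}\le1/4$. Their covariance matrix is therefore a nonnegative combination, of total weight at most $1/4$, of the matrices $(\rho_{ij}^n)$ and the identity. Each of these has entries $\kappa_{ij}=\kappa_i\cdots\kappa_{j-1}$ for $i\le j$, with $\kappa_m\in[0,1]$.

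Let $Y$ have such a covariance matrix. Since $D_{klM}=0$,
\begin{equation*}
    \sum_m(c_{klm}-w_m)Y_m=\sum_{m<M}D_{klm}(Y_m-Y_{m+1}).
\end{equation*}
The increments have variances $2(1-\kappa_i)$ and, for $i<j$, covariances $-(1-\kappa_i)\kappa_{i+1,j}(1-\kappa_j)$. By telescoping, every absolute row sum of this matrix is at most $4$. So the displayed sum has variance at most $4\sum_mD_{klm}^2$, as required.
\end{proof}

\begin{theorem}\label{th:test}
\begin{itemize}
    \item[(a)] For every $M$, every marker map and every loop-free pedigree in $H_0$, Algorithm~\ref{alg} rejects with probability at most $\alpha$. The same holds for all pedigrees in $H_0$ if $\xi(\alpha',\delta)$ is replaced by $\delta-\sigma(\delta)/\sqrt{\alpha'}$.
    \item[(b)] Let the parents be unrelated and $d_\infty=1-\delta_0>\varepsilon_\infty$. Algorithm~\ref{alg} rejects with probability at least $1-\beta$ if, for both pairs $(\alpha',\delta)$ in Step 1,
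    \begin{equation*}
        \delta-\delta_0>\frac{\sigma_*(\delta)+\tau}{\sqrt{\alpha'}}+\frac{\sigma_*(\delta_0)+\tau}{\sqrt\beta}.
    \end{equation*}
    \item[(c)] Let $\alpha<1/2$, let $z_{1-\alpha}$ be the standard normal quantile, and write $\sigma_*=\sigma_*(\delta_\infty)$. Let $\bar w$ be the largest total weight of a chromosome. For fixed $K$ and any sequence of marker panels with $(\bar w+\tau)/\sigma_*\to0$,
    \begin{equation*}
        \limsup\ \sup\ \Pro\Big(\min_kS_k<\delta_\infty-z_{1-\alpha}\sigma_*\Big)\le\alpha,
    \end{equation*}
    where the supremum is over all pedigrees in $H_0$ with unrelated parents. If $\delta_\infty=2^{-n}$ for an integer $n\ge2$, the supremum converges to $\alpha$, and so does the maximum over $\mathcal P_1$ and $\mathcal P_2$ alone.
\end{itemize}
\end{theorem}

\begin{proof}
We pass from convex functions to tail probabilities in the standard way \citep{bentkus2004}, using three properties of $Q_\alpha$:
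\begin{gather*}
    \Pro\big(V<Q_\alpha(V)\big)\le\alpha,\qquad Q_\alpha(V+N)\ge Q_\alpha(V)+Q_\alpha(N),\\
    Q_\alpha(V)\ge t-\big(\E(V-t)^2/\alpha\big)^{1/2}\quad\text{for all }t\in\mathbb R.
\end{gather*}
The first follows from $\Pro(V\le t)\le\E(y-V)_+/(y-t)$ for $t<y$, and the second from subadditivity of the positive part. For the third, take $y=t-h$, use $(y-V)_+\le(V-t)^2/(4h)$ and optimize over $h>0$.

\smallskip\noindent
\textbf{Proof of part (a).} Suppose that $1-q_k\ge\delta$, and take $\mathcal K=\{l:l\ne k\}$. The function $(y-V_k)_+$ is supermodular and nonincreasing in each of the independent vectors $Z^{v^1},Z^{v^2}$. By Theorem~\ref{th:main}, its expectation does not decrease when they are replaced by independent fractional ancestors with the same means. By Lemma~\ref{lem:R}(a), it does not decrease when both means are then multiplied by $\delta/(1-q_k)$, after which they have the form $\delta\pm u$. Hence $Q_{\alpha'}(V_k)\ge\xi(\alpha',\delta)$. Lemma~\ref{lem:noise} gives $Q_{\alpha'}(S_k-V_k)\ge-\tau/\sqrt{\alpha'}$, and therefore
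\begin{equation}\label{eq:single}
    \Pro\big(S_k<\xi(\alpha',\delta)-\tau/\sqrt{\alpha'}\big)\le\alpha'.
\end{equation}
Under $H_0$, a population with the largest component has $1-q_k\ge\delta_\infty$, and the other $K-1$ have $1-q_k\ge1/2$. Summing \eqref{eq:single} gives $\alpha_1+(K-1)\alpha_2=\alpha$.

In an arbitrary pedigree, $S_k\ge V'+(S_k-V_k)$. By Lemmas~\ref{lem:var} and~\ref{lem:noise}, the right side is within $L^2$-distance $\sigma(\delta)+\tau$ of $\delta$. Chebyshev's inequality gives \eqref{eq:single} with the modified critical value.

\smallskip\noindent
\textbf{Proof of part (b).} Lemma~\ref{lem:var} and the third property give $\xi(\alpha',\delta)\ge\delta-\sigma_*(\delta)/\sqrt{\alpha'}$. For the predominant population, the two lemmas give $\E(S_k-\delta_0)^2\le(\sigma_*(\delta_0)+\tau)^2$. The assertion follows from Chebyshev's inequality.

\smallskip\noindent
\textbf{Proof of part (c).} Take any sequence of pedigrees in $H_0$ with unrelated parents. Each $V_k$ is a sum of independent contributions of the chromosomes, each bounded by the weight of its chromosome. Since $\sigma_*\le1$, we have $\Var V_k\le\bar w\to0$ and $\tau\to0$. So the populations with $1-q_k\ge1/2>\delta_\infty$ cause a rejection with vanishing probability.

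For the leading population, let $V'$ be as in Lemma~\ref{lem:var} with $\delta=\delta_\infty$. Pass to a subsequence along which $\Var V'/\sigma_*^2\to\nu\in[0,1]$. As $\bar w/\sigma_*\to0$, Lindeberg's theorem shows that $(V'-\delta_\infty)/\sigma_*$ converges in law to $\mathcal N(0,\nu)$. Since $S_k\ge V'+o_\Pro(\sigma_*)$ and $z_{1-\alpha}>0$, the limiting rejection probability is at most $\alpha$. If $\delta_\infty=2^{-n}$, choose for each panel whichever of $\mathcal P_1,\mathcal P_2$ has variance $\sigma_*^2$. Then $V'=V_k$ and $\nu=1$, so the limit equals $\alpha$.
\end{proof}

\begin{remark}[Small marker panels]\label{rem:small}
The correction by $\tau$ is negligible for dense panels but crude for small ones. For $K=2$ and biallelic markers it can be avoided. Choose scores with $c_{klm}\ge0$, and generate the alleles from the ancestries by the quantile transform. Given the uniform variables used, $S_k$ is an affine function of $(Z^{v^1},Z^{v^2})$ with nonnegative coefficients. The proof of part (a) for loop-free pedigrees then applies directly to $S_k$. So one may draw bootstrap alleles from $R^{\delta+u}$ and $\tilde R^{\delta-u}$, use the resulting value of $S_k$ in place of $V^*$, and set $\tau=0$.
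\end{remark}

\section{Evaluation of the Statistical Test}\label{sec:eval}

The calibration in Theorem~\ref{th:test}(c) is explicit, so we evaluate it by formula. For $\varepsilon_\infty=3/4$,
\begin{equation*}
    \frac{\sigma^2(1/4)}2-\frac{\sigma^2(1/2)}4=\frac1{32}\sum_{i,j}w_iw_j\rho_{ij}^2>0 .
\end{equation*}
On every marker map, the least favourable pedigree in terms of variance is therefore $\mathcal P_2$, with one great-grandparent from another population on each side.

For $C$ chromosomes of length $\ell$ with dense, evenly spread weights, expanding $(1+\rho)^g$ gives the limit
\begin{equation*}
    \sigma^2(2^{-g})=\frac{4^{-g}}{C}\sum_{j=1}^g\binom gj\frac{2j\ell-1+e^{-2j\ell}}{2j^2\ell^2}.
\end{equation*}
Table~\ref{tab} shows the values for an idealized human genome with $C=22$ and $\ell=1.6$. The least favourable pedigree changes from $\mathcal P_2$ to $\mathcal P_1$ as the threshold grows. In the normal approximation, the test needs about $82\%$ of the genome to come from one population before it concludes that more than $75\%$ of the family tree does, however many markers are typed. Calibrating with the three-grandparent pedigree instead would give a type I error of about $0.075$ at nominal level $0.05$.

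\begin{table}[h!]
\centering
\begin{tabular}{c|cc|c}
\hline
$\varepsilon_\infty$ & s.d.\ under $\mathcal P_1$ & s.d.\ under $\mathcal P_2$ & $\varepsilon_\infty+z_{0.95}\,\sigma_*$\\
\hline
$3/4$   & $0.0353$ & $\mathbf{0.0402}$ & $0.816$\\
$7/8$   & $0.0284$ & $\mathbf{0.0285}$ & $0.922$\\
$15/16$ & $\mathbf{0.0202}$ & $0.0194$ & $0.971$\\
\hline
\end{tabular}
\caption{Standard deviation of the realized ancestry fraction, and the fraction needed for rejection. Bold values are the maxima over all pedigrees with unrelated parents and $q_k=\varepsilon_\infty$.}
\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

We have shown that, for a given expected contribution to a gamete, no loop-free genealogy makes inheritance more variable than a single, possibly fractional, ancestor. This reduces a null hypothesis containing pedigrees of every shape and depth to a one-parameter family, and it gives the thresholds of \citet{dette2026} a genealogical meaning with error control under linkage. The inequalities also apply outside testing. For example, Theorem~\ref{th:loops}(b) bounds the probability that a set of ancestors leaves no DNA in a descendant's gamete, in any population pedigree, using only their expected contribution.

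Our model excludes crossover interference and linkage disequilibrium within the source populations, and it treats allele frequencies as known. The last two assumptions enter Theorem~\ref{th:test} only through Lemma~\ref{lem:noise}. Any other estimator of the realized fraction can be used, provided a bound on its mean squared error is available.

Three questions remain open. First, we do not know whether the full supermodular inequality holds in pedigrees with loops. Second, our bounds are attained when $\delta$ is a power of $1/2$ and, after exchanging the two ancestries, when $1-\delta$ is. For other values they are valid, but we have not identified an extremal pedigree. Third, Theorem~\ref{th:test}(c) shows that the critical value for the ancestry fraction is asymptotically exact, but we do not claim optimality among all tests. Tract lengths carry information about the depth of the pedigree, and a test that uses them may be more powerful when admixture is old.

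\end{document}
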